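# Exact Parallelization of Symmetric Ranking and Selection Procedures with Normal Outputs

Claude

*Autonomous unpublished manuscript*

We ask how many processors a fully sequential ranking and selection procedure can use without any change to its statistical behavior. Outputs are independent and normal. The procedure is any one that treats the $k$ systems symmetrically and stops within $\bar T\ge k$ replications. We propose a black-box transformation, called splicing, that lets statistically similar systems share a cache. For every configuration, the selected system, stopping time, and reported history have exactly their serial joint distribution. Splicing uses at most $1+\varepsilon$ times the serial number of replications, plus $2k$ if the variance is common and known, or plus $O(k\log\bar T)$ if the variances are unknown. For fixed $\varepsilon$ and means in $[0,1]$, its expected number of synchronization rounds is, up to logarithmic factors, at most $\bar T^{1/3}$ for unit variances and $\bar T^{1/2}$ for unknown standard deviations in $[1,2]$. These bounds do not depend on $k$, and we prove that both exponents are optimal. In contrast, any method that follows the serial sample path, as caching does, can need order $k$ rounds at constant replication overhead. For the gCEI and mCEI procedures with a common known variance and posterior-probability stopping, polylogarithmically many rounds suffice in expectation for every vector of means.

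Additional Key Words and Phrases: Simulation optimization, ranking & selection, parallel computing, exact simulation

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure spends simulation replications on $k$ systems to find one whose mean is largest or nearly so. Many of the most economical procedures are fully sequential: an acquisition function examines all outputs so far and chooses a single system to simulate. Examples are **modified complete expected improvement (mCEI)** [Chen and Ryzhov 2019] and its gradient-based relative **gCEI** [Avci et al. 2023]. A parallel computer, however, has to commit to many replications before it sees any of them.

One response is to design procedures for parallel use [Ni et al. 2017; Zhong and Hong 2022] or for few rounds of adaptation [Agarwal et al. 2017; Jin et al. 2024]. Another is to batch a particular sequential rule, such as Thompson sampling [Karbasi et al. 2021] or greedy selection [Li et al. 2023]. Each resulting procedure needs its own analysis, and batching can noticeably reduce the probability of correct selection [Goldberger and Rudi 2026].

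A third response is to reproduce the serial procedure exactly, so that all of its guarantees carry over. Luo et al. [2015] do this for an elimination procedure, and Koyamada et al. [2024] do it for sequential halving. The caching procedure of Avci et al. [2023] does it for an arbitrary acquisition function by storing outputs until the serial procedure asks for them. The queues of Joulani et al. [2013] serve the same purpose under delayed feedback. Avci et al. also propose a credit procedure, which acts on all available outputs together with forecasts of the missing ones. Their theorems concern limiting allocations for a fixed number of processors. They observe almost no replication penalty in experiments, but recommend their methods for at most about 100 systems and 64 processors.

This leaves a basic question: *how far can an arbitrary sequential R&S procedure be parallelized with no statistical loss and almost no extra replications?* We answer it, up to logarithmic factors, for normal outputs and procedures that treat the systems symmetrically.

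The obstacle to caching is that every system needs its own cache. We show that this can force order $k$ rounds (Proposition 1). We remove the obstacle by preserving the distribution of the serial path instead of the path itself. When the serial procedure asks for more outputs from one system, we may supply outputs of another system with similar sufficient statistics. The discrepancy between the two is spread over the next block of outputs, and the identities of the systems are settled at the end. There are three main results.

- This *splicing procedure* is exact for every configuration, including unknown and unequal variances. Its rounds are governed by the number of statistically distinguishable systems that the serial procedure works on (Theorem 1).
- On bounded parameter sets and with budget $\bar T$, the worst-case number of rounds is $\bar T^{1/3}$ for a common variance and $\bar T^{1/2}$ for unequal variances, up to logarithms. No method improves these exponents, even if it is only approximately faithful and uses any constant multiple of the budget (Theorem 2).
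- For gCEI and mCEI with a common known variance and posterior-probability stopping, the expected number of rounds is polylogarithmic for every vector of means (Theorem 3).

Several of our tools have precedents. Attaching labels to a path so that it regenerates goes back to Nummelin [1978] and Mykland et al. [1995]. Li and El Gamal [2017] use dyadic boxes to make continuous variables conditionally independent given a discrete one. We use a different decomposition, designed to produce few distinct labels. The stack representation is that of Diaconis and Fulton [1991], and Das Sarma et al. [2013] stitch together precomputed pieces of random walks. The lower bounds adapt pointer chasing [Nisan and Wigderson 1993]. The analysis of gCEI shares the boundary-crossing viewpoint of Li et al. [2023].

Section 2 sets up the problem, and Section 3 presents the splicing procedure. Section 4 determines the worst case, Section 5 treats gCEI and mCEI, and Section 6 concludes. The appendices contain the unknown-variance construction and all proofs.

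## 2 PRELIMINARIES

System $i\in\mathcal S=\{1,\dots,k\}$ produces i.i.d. $\mathrm N(\mu_i,\sigma_i^2)$ outputs, independently of the other systems. Write $\theta_i=(\mu_i,\sigma_i)$, and call $(\theta_1,\dots,\theta_k)$ the configuration. In the *known-variance model*, all $\sigma_i$ equal a known value, which we scale to 1. In the *unknown-variance model*, they are arbitrary positive numbers.

A *serial procedure* interacts with $k$ *slots*. At each iteration it chooses a slot, possibly at random, and receives one output. It stops after $T\le\bar T$ replications and selects a slot. The cap $\bar T$ is deterministic, and $2\le k\le\bar T$. We write
$$\Lambda=\log(2\bar T),$$
and $C$ denotes an absolute constant whose value may change from line to line.

Systems are assigned to slots by a uniformly random bijection $\Pi$ that the procedure does not see. This is our symmetry assumption. It changes nothing for a procedure whose decisions do not depend on the names of the systems. It excludes the use of system-specific prior information, such as spatial structure.

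Let $\mathcal H$ be the final history of slot-output pairs together with the selected slot. The pair $(\mathcal H,\Pi)$ determines the selected system, the stopping time $T$, and the number $r_i(T)$ of replications of system $i$.

A *parallel procedure* works in rounds. In each round it requests finitely many replications and waits for all of them. If it uses $N$ replications and $R$ rounds, then $p$ synchronous processors can execute it in at most
$$N/p+R \tag{1}$$
batch iterations. Conversely, $B$ batch iterations amount to at most $B$ rounds and $Bp$ replications. We count only simulation effort, so calls to the acquisition function are treated as free.

A parallel procedure is *exact* if, for every configuration, it returns a pair with the same distribution as $(\mathcal H,\Pi)$. It then has the serial probabilities of correct and good selection, however close to one these are. Confidence statements computed from its reported history have their serial coverage.

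Finally, we define the quantity that controls the number of rounds. Say that $(\mu',\sigma')$ is *$n$-close* to a center $(\mu,\sigma)$ if
$$|\mu'-\mu|\le\sigma/\sqrt n\quad\text{and}\quad|\log(\sigma'/\sigma)|\le1/\sqrt n .$$
Let $\omega_n$ be the least number of centers such that every system with $r_i(T)>n$ is $n$-close to one of them. The *width* of the serial run is
$$\omega=\max\{1,\omega_1,\omega_2,\dots\}.$$
Systems that $n$ replications cannot tell apart thus count once in $\omega_n$, however many there are.

## 3 SYNCHRONOUS PARALLEL ENVIRONMENT

### 3.1 Limits of Caching

Fix the output stream of each system. Call a parallel procedure *path-preserving* if it obtains every output that the serial procedure uses on those streams. A caching procedure that completes the serial history is path-preserving, whatever forecasts it uses.

**Proposition 1.** *Let $K$ and $n_0$ be positive integers, and let $k$ be a multiple of $8K$. There is a serial procedure with $T=2kn_0$ such that, when all outputs are $\mathrm N(0,1)$, every path-preserving procedure with $N\le KT$ has $\mathbb E[R]\ge k/(16K)$.*

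On this example, caching achieves a speedup proportional to $p$ only for $p=O(T/k)$. Yet the width is 1.

### 3.2 Segments and Labels

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/4$. We describe the known-variance model here. Appendix A constructs objects with the same properties (2)–(4) for unknown variances.

Cut each output stream into blocks. With $m_0=0$, block $j$ has length $\ell_j=\lfloor\eta m_{j-1}\rfloor+1$ and ends at output $m_j=m_{j-1}+\ell_j$. Let $Z_j$ be the sum of the first $m_j$ outputs. Let the *shape* $U_j$ be block $j$ minus its own mean. The shapes are independent of one another and of the $Z_j$, and their laws do not involve $\theta$. Block $j$ can be rebuilt from $(Z_{j-1},Z_j,U_j)$.

With $z_0=0$, the density of $(Z_1,\dots,Z_j)$ has the form
$$F_1(z_0,z_1)\cdots F_j(z_{j-1},z_j)\,L_{\theta,j}(z_j), \tag{2}$$
where $F_j(z,z')=e^{-(z'-z)^2/(2\ell_j)}$ and $L_{\theta,j}(z)\propto e^{\mu z-m_j\mu^2/2}$.

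For $j\ge1$, we decompose
$$F_{j+1}(z,z')=\sum_c\alpha_c(z)\beta_c(z'). \tag{3}$$
The sum runs over a countable set of *labels of level $j$*. The functions $\alpha_c,\beta_c$ are nonnegative and bounded, have bounded support, and do not involve $\theta$.

To obtain (3), write $(z,z')/\sqrt{\ell_{j+1}}=(a+u,\,a'+u')$ with integers $a,a'$ and $u,u'\in[0,1)$. With $d=a'-a$,
$$F_{j+1}(z,z')=e^{-(d-u)^2/2}\;e^{-du'-u'^2/2}\;\sum_{\nu\ge0}\frac{u^\nu u'^\nu}{\nu!}.$$
The labels are therefore $c=(j,a,a',\nu)$.

Given the stream, draw its level-$j$ label $c_j$ with probabilities proportional to $\alpha_c(Z_j)\beta_c(Z_{j+1})$, independently over $j$. This amounts to rounding two numbers and drawing a Poisson variable with mean $uu'$. Let $c_0=\varnothing$ be the only label of level 0.

We call $e_j=(Z_j,U_j,c_j)$ a *segment from $c_{j-1}$ to $c_j$*. It is available after $m_{j+1}$ replications. Substituting (3) into (2) and integrating out $Z_{j+1}$ shows that $(e_1,\dots,e_j)$ has law
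$$\kappa(c_0,de_1)\cdots\kappa(c_{j-1},de_j)\,h_\theta(c_j),\qquad h_\theta(c_j)=\int\beta_{c_j}(z)L_{\theta,j+1}(z)\,dz. \tag{4}$$
Here $\kappa(c,\cdot)$ gives $(z,U,c')$ the weight $\beta_c(z)\alpha_{c'}(z)\,dz$ times the law of the shape, and $\beta_\varnothing=F_1(0,\cdot)$. The kernel $\kappa$ does not involve $\theta$. Hence the current label, which is discrete, is exactly sufficient for the segments so far.

A segment ending at $c$ can be followed by any segment from $c$, even one produced by another system. Their statistics satisfy $\alpha_c(z)\beta_c(z')>0$, so $F_{j+1}(z,z')>0$, and a block can be rebuilt from $z$, $z'$, and the new shape. In the known-variance model this is the other system's block, with the difference between the two previous sums spread evenly over its entries.

### 3.3 Splicing Procedure

The procedure keeps one first-in, first-out queue of segments for each label. Systems move between labels by *issuing* segments, and slots move by *consuming* them. Label $c$ has a quota $q_c$, and $d_c$ denotes the number of segments issued from it. Let $J$ be the number of indices $j\ge0$ with $m_j<\bar T$.

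---
**ALGORITHM 1: Splicing Procedure**

1. Put the systems in a uniformly random order. Place all systems and slots at $\varnothing$, and set all quotas to zero.
2. Run the serial procedure. When it chooses a slot, give it the next unused output of that slot's current block. If there is none, let $c$ be the slot's label and first do the following.
   - (a) If the queue at $c$ is empty, set $q_c\leftarrow\lfloor(1+\eta)q_c\rfloor+1$ and call Refill.
   - (b) Consume the first segment in the queue at $c$, rebuild the slot's next block, and move the slot to the segment's end label.
3. When the serial procedure stops, call Settle. Return the history and the matching of slots to systems.

**Refill.** For $j=0,\dots,J-1$, perform one round. At each label $c$ of level $j$, take the first $q_c-d_c$ systems waiting there, or all of them if there are fewer. Simulate each up to $m_{j+2}$ outputs, append its segment $e_{j+1}$ to the queue at $c$, and move it to its label $c_{j+1}$.

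**Settle.** For $j=0,\dots,J$ and each label $c$ of level $j$, go through the slots at $c$ in order. While the queue at $c$ is nonempty, each slot removes one segment and moves to its end label. Match the remaining slots, in order, with the systems waiting at $c$.

---

Settle performs no simulation and leaves the history unchanged. It only determines which system each slot stands for.

**Theorem 1.** *For every serial procedure as in Section 2 and every $\varepsilon\in(0,1]$, the splicing procedure is well defined and has the following properties in both models.*

*(a) It is exact.*

*(b) Almost surely, $N\le(1+\varepsilon)T+2k$ in the known-variance model and $N\le(1+\varepsilon)T+Ck\Lambda$ in the unknown-variance model, where $T$ is the length of the returned history.*

*(c) For every configuration, $\mathbb E[R]\le C\varepsilon^{-5}\Lambda^7\,\mathbb E[\omega]$.*

The procedure needs no knowledge of the width, the configuration, or the number of processors. On the example of Proposition 1, it uses at most $3T$ replications and polylogarithmically many rounds in expectation.

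## 4 WORST-CASE NUMBER OF ROUNDS

Consider the parameter sets $\Theta_1=[0,1]\times\{1\}$ in the known-variance model and $\Theta_2=[0,1]\times[1,2]$ in the unknown-variance model.

**Theorem 2.** *Let $d\in\{1,2\}$.*

*(a) For every $k\le\bar T$, every serial procedure as in Section 2, and every configuration in $\Theta_d^k$, the splicing procedure satisfies*
$$\mathbb E[R]\le C\varepsilon^{-5}\Lambda^7\,\bar T^{d/(d+2)}.$$

*(b) Fix $K\ge1$. For all sufficiently large $\bar T$, there are a $k\le\bar T$ and a serial procedure with the following property. Suppose that, for every configuration in $\Theta_d^k$, a parallel procedure has $\mathbb E[N]\le K\bar T$ and the law of its selected system is within total variation distance $1/4$ of the serial law. Then, for some such configuration,*
$$\mathbb E[R]\ge\bar T^{d/(d+2)}/\Lambda^3.$$

By (1), this determines how many processors can always be used efficiently. Up to logarithmic factors, the number is $\bar T^{2/3}$ on $\Theta_1$ and $\bar T^{1/2}$ on $\Theta_2$. By Proposition 1, the corresponding number for path-preserving methods is $O(\bar T/k)$, which does not grow when the budget is proportional to the number of systems.

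## 5 gCEI AND mCEI ACQUISITION FUNCTIONS

The procedure behind Theorem 2(b) spends heavily on clearly inferior systems. Procedures that concentrate on contenders have much smaller width. Throughout this section the variance is known and equal to 1.

Let $r_i$ and $\bar Y_i$ be the current replication count and sample mean of system $i$, and let $b$ be the sample-best system. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $i\ne b$, put
$$\lambda_i=\frac1{r_i}+\frac1{r_b},\qquad z_i=\frac{\bar Y_b-\bar Y_i}{\sqrt{\lambda_i}},\qquad D_i=\frac{\phi(z_i)}{\sqrt{\lambda_i}}.$$
Both procedures begin with one replication of each system.

- **gCEI** simulates $b$ if $\sum_{i\ne b}D_i/r_b^2\ge\max_{i\ne b}D_i/r_i^2$. Otherwise it simulates the maximizer of $D_i/r_i^2$.
- **mCEI** simulates $b$ if $r_b^2<\sum_{i\ne b}r_i^2$. Otherwise it simulates the maximizer of $\sqrt{\lambda_i}\,f(-z_i)$, where $f(z)=z\Phi(z)+\phi(z)$.

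We use the stopping condition of Avci et al. [2023], with tolerance $\delta>0$ and confidence level $P^*\in(0,1)$. The procedure stops as soon as $\prod_{i\ne b}\Phi(z_i+\delta/\sqrt{\lambda_i})\ge P^*$ or the cap $\bar T$ is reached. Let $\Lambda_*=\Lambda+\log(1/(1-P^*))$.

**Theorem 3.** *With a common known variance and this stopping condition, every vector of means satisfies $\mathbb E[\omega]\le C\Lambda_*^4$ under gCEI and $\mathbb E[\omega]\le C\Lambda_*^9$ under mCEI. Consequently, for every $p$, either procedure can be reproduced exactly on $p$ processors in an expected number of batch iterations at most*
$$\frac{(1+\varepsilon)\mathbb E[T]+2k}{p}+C\varepsilon^{-5}\Lambda_*^{16}.$$

The speedup thus remains linear until $p$ is within a polylogarithmic factor of the expected total number of replications. The bound allows ties and does not depend on the gaps or the range of the means. Its proof uses only three properties of the acquisition function, which are isolated in Proposition B.2.

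## 6 CONCLUSION

With normal outputs, a symmetric sequential R&S procedure can be run in parallel with exactly its serial distribution and nearly its serial number of replications. The number of rounds is controlled by how many distinguishable systems the procedure works on. This gives optimal worst-case exponents, and it gives polylogarithmically many rounds for gCEI and mCEI in the setting of Section 5.

The logarithmic factors are large and have not been optimized. We report no experiments and do not claim a gain over caching on small problems. Exactness relies on normality, because the reported outputs are rebuilt from sufficient statistics, and the acquisition function is still evaluated serially. Open problems include the behavior of splicing under non-normal outputs and the width of gCEI with estimated, unequal variances.

## APPENDICES

## A LABELS FOR UNKNOWN VARIANCES

Let $\ell_j$ be the smallest odd integer that is at least $\eta m_{j-1}+C_0\Lambda$, where $C_0\ge9$ is a sufficiently large absolute constant. Let $Z_j=(X_j,V_j)$ consist of the mean and the sum of squared deviations of the first $m_j$ outputs, with $Z_0=(0,0)$. The shape $U_j$ is the centered block divided by its norm.

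Put $\gamma_j=m_{j-1}m_j/\ell_j$. Block $j$ has mean $(m_jX_j-m_{j-1}X_{j-1})/\ell_j$ and sum of squared deviations
$$W_j=V_j-V_{j-1}-\gamma_j(X_j-X_{j-1})^2.$$
It can therefore be rebuilt whenever $W_j>0$. The map from block means and sums of squared deviations to $(Z_1,\dots,Z_j)$ has constant Jacobian. Hence (2) holds with
$$F_j=(W_j)_+^{(\ell_j-3)/2},\qquad L_{\theta,j}(X,V)\propto\sigma^{-m_j}e^{-(V+m_j(X-\mu)^2)/(2\sigma^2)}.$$
It remains to construct (3), from which (4) follows as before.

Fix $j\ge1$ and write $\ell=\ell_{j+1}$. Use the coordinates $x=\sqrt{\gamma_{j+1}}X_j$, $x'=\sqrt{\gamma_{j+1}}X_{j+1}$, $v=V_j$, and $v'=V_{j+1}$, so that
$$W:=W_{j+1}=v'-v-(x'-x)^2 .$$
For $s\in2^{\mathbb Z}$, an *$s$-box* is a product of half-open grid intervals, of length $s$ for $x,x'$ and length $s^2\sqrt\ell$ for $v,v'$. These grids are nested.

In a given box, let $u,u'\in[0,s)$ be the offsets of $x,x'$ from their left endpoints $x_0,x_0'$, and let $d=x_0'-x_0$. Then $W=\psi'-\psi+2uu'$, where
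$$\psi=v+(d-u)^2,\qquad\psi'=v'-2du'-u'^2 .$$
With infima taken over the box, set
$$A=\psi-\inf\psi,\qquad B=\psi'-\inf\psi',\qquad D=\inf\psi'-\inf\psi .$$
Then $A$ depends only on $Z_j$, $B$ depends only on $Z_{j+1}$, and
$$0\le A,B\le H:=s^2\sqrt\ell+2|d|s+s^2 .$$

Call the box *admissible* if $D\ge\sqrt\ell H$. On an admissible box,
$$W=\frac{(D-A)(D+B)}{D}+\frac{AB}{D}+2uu'. \tag{5}$$
Each term is a nonnegative function of $Z_j$ times a nonnegative function of $Z_{j+1}$. Admissibility also gives $W\ge D/2$, $AB/D\le D/\ell$, and $s^2\le D/\ell$. Therefore
$$s^2\le2W/\ell\qquad\text{and}\qquad AB/D+2uu'\le6W/\ell. \tag{6}$$

Any box containing a given point has $D\ge W-3H$. Since $\ell\ge9$, that box is admissible if
$$W\ge2\sqrt\ell H. \tag{7}$$
When $W>0$, condition (7) holds for small $s$, while (6) bounds $s$ from above. The maximal admissible boxes therefore partition $\{W>0\}$.

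On each maximal box, expand the power $(\ell-3)/2$ of (5) by the multinomial theorem. This gives (3). A label consists of $j$, the box, and the exponents $\nu_2,\nu_3$ of the last two terms. By (6), given $(Z_j,Z_{j+1})$, the sum $\nu_2+\nu_3$ is binomial with mean at most 3.

## B PROOFS

In both models, $\ell_{j+1}\ge\eta m_j$ and $m_{j+1}\le4m_j$ for $j\ge1$. Also, $J\le\min\{\bar T,\,C\Lambda/\eta\}$. We begin by showing that similar systems use few labels.

**Proposition B.1.** *With probability at least $1-1/\bar T$, the following holds for every $1\le j<J$ and every center. The systems that are $m_j$-close to the center have at most $C\Lambda^4/\eta^2$ distinct labels of level $j$.*

*Proof.* There are at most $\bar T^2$ pairs $(i,j)$. Standard normal, chi-square, Poisson, and binomial tail bounds show that the displayed inequalities below hold for all pairs with the stated probability, provided the constants are large enough.

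In the known-variance model, we require of system $i$ that
$$|Z_l-m_l\mu_i|\le C\sqrt{m_l\Lambda}\quad(l=j,j+1),\qquad\nu\le C\Lambda .$$
Across systems close to one center, each of $Z_j,Z_{j+1}$ then lies in an interval of length $C\sqrt{m_j\Lambda}$. Each of $a,a'$ takes at most $C\sqrt{\Lambda/\eta}$ values, which gives at most $C\Lambda^2/\eta$ labels.

In the unknown-variance model, $W\sim\sigma_i^2\chi^2_{\ell-1}$ and $x'-x\sim\mathrm N(0,\sigma_i^2)$, and $\ell\ge C_0\Lambda$. We require
$$\sigma_i^2\ell/4\le W\le4\sigma_i^2\ell,\qquad|x'-x|\le\sigma_i\sqrt\ell,\qquad\nu_2+\nu_3\le C\Lambda,$$
$$|X_l-\mu_i|\le C\sigma_i\sqrt{\Lambda/m_l},\qquad|V_l-m_l\sigma_i^2|\le C\sigma_i^2\sqrt{m_l\Lambda}\qquad(l=j,j+1).$$
For $s\le\sigma_i$ we then have $H\le4s\sigma_i\sqrt\ell$, so (7) holds whenever $s\le\sigma_i/32$. Together with (6), this puts the scale of the maximal box in $[\sigma_i/64,\,3\sigma_i]$.

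Systems close to a center $(\mu,\sigma)$ thus use at most $C$ scales, all comparable to $\sigma$. Since $\gamma_{j+1}/m_j\le2/\eta$, their coordinates $x,x'$ lie in intervals of length $C\sigma\sqrt{\Lambda/\eta}$. Their coordinates $v,v'$ lie in intervals of length $C\sigma^2\sqrt{m_j\Lambda}$. Each of the four coordinates therefore meets at most $C\sqrt{\Lambda/\eta}$ grid intervals. There are at most $C\Lambda^2$ pairs $(\nu_2,\nu_3)$, and the claim follows. □

**Proof of Theorem 1.** Let $a_c$ be the number of systems that have reached $c$. Let $n_c$ be the number of segments consumed from $c$ in Step 2.

*The procedure is well defined.* Refill treats the levels in increasing order, so after each call
$$d_c=\min\{q_c,a_c\}\quad\text{for all }c. \tag{8}$$
Suppose a slot finds the queue at $c$ empty, so that $n_c=d_c$. At least $n_c+1$ slots have reached $c$. Unless $c=\varnothing$, they did so through distinct issued segments. In either case $a_c\ge n_c+1$, and (8) gives $q_c=n_c$. Raising the quota therefore makes a segment available. It also follows that, at termination,
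$$d_c\le q_c\le(1+\eta)n_c, \tag{9}$$
and that $q_c$ is a function of $n_c$.

When Settle reaches $c$, all queues of lower level are empty, so exactly $a_c$ slots have reached $c$. Of these, $n_c$ left in Step 2, and $d_c-n_c$ leave now. The remaining $a_c-d_c$ slots equal in number the systems waiting at $c$. The matching is therefore a bijection.

*Part (a).* Consider an auxiliary experiment with $k$ positions. Position $i$ holds an independent copy of system $\xi_i$, where the *identities* $\xi_1,\dots,\xi_k$ are i.i.d. uniform on $\mathcal S$. In the serial version, slot $v$ consumes the segments of position $v$. In the spliced version, Algorithm 1 treats the positions as its ordered systems.

For labels of positive probability, define
$$h(c)=\frac1k\sum_{i\in\mathcal S}h_{\theta_i}(c),\qquad G_c(i)=\frac{h_{\theta_i}(c)}{k\,h(c)},\qquad Q(c,de)=\kappa(c,de)\frac{h(c')}{h(c)},$$
where $c'$ is the end label of $e$. By (4), given all segments issued so far, the identities are independent. A position at $c$ has identity law $G_c$, and its next segment has law $Q(c,\cdot)$. The tower property gives
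$$\int Q(c,de)\,G_{c'}=G_c. \tag{10}$$

Both versions make their decisions from issued segments and the serial procedure's own randomness. We may therefore generate either version from independent stacks. At each label $c$, place an i.i.d. stack of segments with law $Q(c,\cdot)$ and an i.i.d. stack of identities with law $G_c$. The $n$th segment issued from $c$ is the $n$th entry of the first stack. At termination, the $n$th position waiting at $c$ receives the $n$th entry of the second.

In both versions, the $n$th segment consumed from $c$ is the $n$th stack entry. They thus produce the same consumed segments and the same history. Let $\mathcal F$ be generated by these segments and the serial procedure's randomness, and let $c(v)$ be the label of slot $v$ at the end of Step 2. In the serial version, the slot identities have conditional law $\prod_vG_{c(v)}$ given $\mathcal F$. We show that the matched identities in the spliced version have the same conditional law.

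Let $\mathcal F_j$ be generated by $\mathcal F$ and all stacks of level below $j$. Step 2 reads finitely many stack entries, each chosen on the basis of those already read. Hence, given $\mathcal F_j$, the unread entries of level at least $j$ are independent and have their original laws.

For $c$ of level $j$, the final quota $q_c$ is $\mathcal F$-measurable. By (8) and induction on the level, $a_c$ and $d_c$ are $\mathcal F_j$-measurable. So is the set of slots at $c$ when Settle begins level $j$. Each of these slots therefore receives a distinct unread entry whose location is $\mathcal F_j$-measurable. The entry is either a segment with law $Q(c,\cdot)$ or an identity with law $G_c$.

Fix $(i_1,\dots,i_k)\in\mathcal S^k$. At the start of level $j$ of Settle, define
$$M_j=\prod_{v\text{ matched}}\mathbb I(v\text{ has identity }i_v)\prod_{v\text{ unmatched}}G_{\text{current label of }v}(i_v).$$
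The preceding paragraph and (10) give $\mathbb E[M_{j+1}\mid\mathcal F_j]=M_j$. Every slot is matched after level $J$. The conditional probability of the identities $(i_1,\dots,i_k)$ given $\mathcal F$ is therefore $M_0=\prod_vG_{c(v)}(i_v)$, as required.

The history, consumed segments, and slot identities thus have the same joint law in the two versions. Now condition on the slot identities being distinct. In both versions, this is the event that $(\xi_1,\dots,\xi_k)$ is a permutation, which has positive probability. Given this event, the auxiliary experiment is the original experiment with the systems in uniformly random order. This proves (a), and it also shows that the consumed segments have their serial law.

*Part (b).* Issuing a segment from level $j$ costs $\ell_{j+2}$ replications if $j\ge1$, and $m_2$ replications if $j=0$. Suppose slot $v$ consumed $j_v$ segments and delivered $t_v$ outputs. By (9),
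$$N\le(1+\eta)\sum_{v:\,j_v\ge1}m_{j_v+1}.$$
Moreover, $m_{j_v-1}+1\le t_v$. In the known-variance model, this gives $m_{j_v}\le(1+\eta)t_v$ and $m_{j_v+1}\le(1+\eta)^2t_v+1$. In the unknown-variance model, it gives $m_{j_v+1}\le(1+\eta)^2t_v+C\Lambda$. Sum over $v$ and use $(1+\eta)^3\le1+\varepsilon$.

*Part (c).* Each increase multiplies a positive quota by at least $1+\eta$, and an increase occurs only when $q_c=n_c<k$. Each label therefore triggers at most $C\Lambda/\eta$ calls to Refill. Each call takes at most $J$ rounds. If $\Gamma$ is the number of labels with $n_c>0$, then
$$R\le C(\Lambda/\eta)^2\,\Gamma .$$

By the proof of (a), we may compute $\mathbb E[\Gamma]$ in the serial run. There, system $i$ consumes a segment from level $j$ only if $r_i(T)>m_j$. On the event of Proposition B.1, it follows that $\Gamma\le1+CJ\Lambda^4\eta^{-2}\omega$. In all cases $\Gamma\le\bar T$. Hence $\mathbb E[\Gamma]\le C\Lambda^5\eta^{-3}\mathbb E[\omega]$, which proves (c). □

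**Proof of Proposition 1.** The serial procedure simulates each system $n_0$ times and orders the systems by their first outputs. It then visits $M=k/(8K)$ distinct systems and simulates each of them $8Kn_0$ more times.

Call output number $(8K+1)n_0$ of a system its *key*. The mixed-radix expansion of $\Phi(\text{key of }i)$ yields independent uniform digits $D_i(t)\in\mathbb Z_{k-t}$ for $1\le t<M$. The first visit is to the first system in the order. Visit $t+1$ is to the unvisited system whose rank, counted from zero, equals the sum modulo $k-t$ of $D_i(t)$ over the visited systems.

A parallel procedure with $N\le KT$ obtains at most $k/4$ keys. Give it all first outputs for free. At the start of a round, let $i$ be the first system on the serial path whose key is missing. Condition on the past, on the requests of this round, and on all other keys. The digits of $i$ remain independent and uniform, so each later visit is uniform over the unvisited systems.

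At least $7k/8$ systems are unvisited at every step. Each successive visit therefore has probability at most $2/7$ of finding a key that has been obtained by the end of the round. Thus the initial part of the path whose keys are known grows by fewer than two systems per round in conditional expectation. It must reach length $M$, so $\mathbb E[R]\ge M/2$. □

**Proof of Theorem 2.** For (a), at most $\bar T/n$ systems receive more than $n$ replications, and $\Theta_d$ is covered by $Cn^{d/2}$ centers. Hence
$$\omega_n\le\min\{\bar T/n,\;Cn^{d/2}\}\le C\bar T^{d/(d+2)},$$
and Theorem 1(c) applies. We prove (b) in three steps, always taking $\bar T$ sufficiently large.

*Step 1: the serial procedure.* Let $w=2^s$ be the least power of two that is at least $\Lambda^{3/2}$. For a small absolute constant $\rho\in(0,1)$, let $M$ be the largest integer with
$$k:=(M+1)ws\le\rho(\bar T/\Lambda)^{d/(d+2)}.$$
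Then $M/2\ge\bar T^{d/(d+2)}/\Lambda^3$.

Give the systems distinct base points in $\Theta_d$, with means at most $1/2$, separated by $\zeta=k^{-1/d}/2$ in the maximum norm. Divide the systems into groups of size $s$, indexed by a layer $t\in\{1,\dots,M+1\}$ and an address $a\in\{0,\dots,w-1\}$. Put
$$n_1=\lfloor\bar T/(2k)\rfloor,\qquad n_2=wn_1,\qquad\Delta=20\sqrt{\Lambda/n_2}.$$
Then $n_1\zeta^2\ge\Lambda/(16\rho^2)$ and $\Delta\le\zeta/8$.

Permutations $\pi_1,\dots,\pi_M$ of the addresses define a configuration as follows. For $t\le M$, the $l$th system of group $(t,a)$ has its base mean raised by $\Delta$ if the $l$th bit of $\pi_t(a)$ is one. Let $a_1=0$ and $a_{t+1}=\pi_t(a_t)$. The *target* is the first system of group $(M+1,a_{M+1})$.

The serial procedure simulates each slot $n_1$ times and identifies its base point from the sample mean and standard deviation. For $t=1,\dots,M$, it then simulates each system in group $(t,a_t)$ another $n_2$ times and decodes $a_{t+1}$. It selects the decoded target, or an arbitrary slot if the estimated base points are not distinct. It uses at most $2kn_1\le\bar T$ replications. For small $\rho$, normal and chi-square tail bounds show that it selects the target with probability at least $0.98$. The parallel procedure must therefore do so with probability at least $0.73$.

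*Step 2: what a parallel procedure can learn.* Draw the permutations independently and uniformly. Let $n_3=\lfloor(100s\Delta)^{-2}\rfloor$. The two possible laws of a system's first $n_3$ outputs have total variation distance at most $\Delta\sqrt{n_3}/2\le1/(200s)$. For each system, generate both possible streams independently of the permutations, with their first $n_3$ outputs maximally coupled.

*Opening* group $(t,a)$, for $t\le M$, means revealing $\pi_t(a)$. We open groups by three rules.

- In an extra round 0, open every group in which a coupling failed.
- Open a group in the first round in which the cumulative requests for one of its systems exceed $n_3$.
- If a round would leave more than half of a layer open, open the whole layer in that round.

Everything the procedure sees is a function of the coupled streams, its own randomness, and the opened values. Given these, the permutations remain independent and uniform subject to the opened values. Since $K\bar T/n_3\le CKMs^3\Lambda=o(Mw)$, the total number $O$ of opened groups satisfies
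$$\mathbb E[O]\le2\left(\frac{Mw}{200}+\frac{K\bar T}{n_3}\right)\le\frac{Mw}{50}.$$

*Step 3: progress along the path.* The *frontier* is the first unopened group $(t,a_t)$ on the path. Within each round, perform the openings in decreasing order of layer, taking the frontier first within its layer. The frontier then moves at most once per round.

When the frontier in layer $t$ is opened, $a_{t+1}$ is uniform over the values of $\pi_t$ not yet revealed. There are at least $w/2$ such values. For each of them, say $y$, let $\chi(y)$ be the number of consecutive open groups on the chain that starts at $(t+1,y)$. The frontier advances $1+\chi(a_{t+1})$ layers. The conditional mean of $\chi(a_{t+1})$ is at most $(2/w)\sum_y\chi(y)$.

These chains are disjoint because the maps are permutations. Moreover, no group is counted at two different moves. A counted group is linked by open groups back to layer $t+1$. If the frontier later stands in a layer $t'\ge t+1$ that precedes this group, then the group's ancestor in layer $t'+1$ is an already revealed value of $\pi_{t'}$, so the group is not counted again. The expected total advance is therefore at most
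$$\mathbb E[R]+1+2\,\mathbb E[O]/w\le\mathbb E[R]+1+M/25 .$$

Suppose the procedure stops with the frontier in a layer $t\le M$. Even given $\pi_{t+1},\dots,\pi_M$, the target is then uniform over at least $w/2$ systems. The frontier must consequently advance all $M$ layers with probability at least $0.73-2/w\ge0.6$. This gives $\mathbb E[R]\ge0.56M-1\ge M/2$ on average over the configurations, and hence for one of them. □

For Theorem 3, we first bound the width of a general class of procedures. Put $u=2\sqrt{\log(4\Lambda)}$.

**Proposition B.2.** *Consider the known-variance model, and let $A\ge32\Lambda^2$. Suppose a serial procedure first simulates each system once. Suppose also that, whenever it later chooses a system $i$ other than the sample-best $b$,*

*(F1) $r_b\ge r_i$;*

*(F2) $\bar Y_b-\bar Y_i\le A/\sqrt{r_i}$;*

*(F3) every system $j$ with $r_j\le r_i/A$ has $\bar Y_b-\bar Y_j>(u+1)/\sqrt{r_j}$.*

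*Then $\mathbb E[\omega]\le CA\Lambda^2$ for every vector of means.*

*Proof.* Let $\bar Y_i(n)$ be the mean of the first $n$ outputs of system $i$, and let $\mathcal N$ denote a standard normal variable. We use the inequality of Harris [1960]: increasing events of independent random variables are nonnegatively correlated.

*Step 1: two random-walk bounds.* Let $g=\mu_i-x>0$. Time inversion and the reflection principle for Brownian motion give, for real $y\ge1$,
$$\mathbb P\{\bar Y_i(q)\ge x\text{ for all }q\ge y\}\ge\mathbb P\{|\mathcal N|\le g\sqrt y\}\ge\tfrac12\min\{g\sqrt y,1\}. \tag{11}$$
In the other direction, for positive integers $r,n$ with $2r\le n$ and $g\sqrt n\ge1$,
$$\mathbb P\{\bar Y_i(q)\ge x\text{ for }2r\le q\le n\}\le C\min\{g\sqrt r,1\}. \tag{12}$$

To prove (12), assume $g\sqrt r\le1$ and let $S_q=q(\bar Y_i(q)-x)$. By Harris's inequality and (11) with $y=n$, the probability is at most $2\,\mathbb P\{S_q\ge0\text{ for all }q\ge2r\}$.

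Start the walk at $s\ge0$, and let $\tau$ be the first time it is negative. Given the past and the fact that a crossing occurs at the next step, the overshoot is stochastically smaller than $|\mathcal N|$, because the normal hazard rate is increasing. Optional stopping of the martingale $e^{-2gS_q}$ yields
$$e^{-2gs}\le\mathbb P\{\tau<\infty\}\,\mathbb E\big[e^{2g|\mathcal N|}\big]\le\mathbb P\{\tau<\infty\}(1+Cg).$$
Thus $\mathbb P\{\tau=\infty\}\le2gs+Cg$. Since $\mathbb E[(S_{2r})_+]\le2rg+\sqrt{2r}\le4\sqrt r$, inequality (12) follows.

*Step 2: a good event.* We may assume $k>8\Lambda$, since $\omega\le k$. For each power of two $r\le\bar T$, put $r'=\max\{1,r/A\}$ and choose a deterministic $x_r$ with
$$\sum_{j\in\mathcal S}\min\{(\mu_j-x_r)_+\sqrt{r'},\,1\}=8\Lambda. \tag{13}$$
Call system $j$ *lucky for $r$* if $\mu_j>x_r$ and
$$\bar Y_j(q)\ge\mu_j-u/\sqrt q\ \text{ for all }q\le\bar T,\qquad\bar Y_j(q)\ge x_r\ \text{ for all }q\ge r'.$$
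Apply the Gaussian maximal inequality on each dyadic range of $q$. It shows that the first displayed requirement fails with probability at most $e^{-u^2/4}\log_2(2\bar T)\le1/2$. By Harris's inequality, (11), and (13), the probability that no system is lucky for $r$ is at most $e^{-2\Lambda}$.

Let $a=\sqrt{8\Lambda}$. With probability at least $1-2/\bar T$, every $r$ has a lucky system, and $|\bar Y_i(q)-\mu_i|\le a/\sqrt q$ for all $i$ and all $q\le\bar T$. The complement contributes at most 2 to $\mathbb E[\omega]$, so we work on this event.

*Step 3: a floor for the best sample mean.* If $r\le A$, the lucky system ensures that $\max_j\bar Y_j\ge x_r$ at all times after initialization. For $r>A$, we claim that the same inequality holds from the first time a system $i\ne b$ with $r_i\ge r$ is chosen.

Let $j$ be lucky for $r$. If $r_j\ge r'$ at that time, the claim is immediate. Otherwise (F3) gives
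$$\bar Y_b>\bar Y_j+\frac{u+1}{\sqrt{r_j}}\ge\mu_j+\frac1{\sqrt{r_j}}>x_r+\sqrt{A/r}.$$
By (F1), every later sample mean of this system $b$ differs from its present one by at most $2a/\sqrt r\le\sqrt{A/r}$. This proves the claim.

*Step 4: covering.* Fix a power of two $n\le\bar T$ and a system $i$ with $r_i(T)>n$. Let $q_0$ be the largest count $q\le n$ at which $i$ was chosen while not sample-best, with $q_0=1$ if there is none. Let $r$ be the largest power of two not exceeding $q_0$. Step 3 and (F2) imply
$$\bar Y_i(q_0)\ge x_r-A/\sqrt r,\qquad\bar Y_i(q)\ge x_r\quad\text{for }q_0<q\le n .$$

If $r=n$, then $\mu_i\ge x_n-(A+a)/\sqrt n$. By (13), at most $8\Lambda$ systems have means above $x_n+\sqrt{A/n}$. All systems in this case are therefore covered by $CA$ centers.

Otherwise $2r\le n$, and $\mu_i\ge x_r-a/\sqrt n$. For each $r$, the systems in this case with $\mu_i\le x_r+1/\sqrt n$ are covered by $Ca$ centers. Each remaining system satisfies the event in (12) with $x=x_r$. By (13) and $r/r'\le A$, their expected number is at most $C\sqrt A\,\Lambda$.

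Summing over $r$ bounds the expected number of centers by $C(A+\sqrt A\,\Lambda^2)$. For general $n$, round down to a power of two and split each covering interval in two. Summing over the powers of two gives
$$\mathbb E[\omega]\le C(A\Lambda+\sqrt A\,\Lambda^3)\le CA\Lambda^2.\qquad\square$$

**Proof of Theorem 3.** We verify (F1)–(F3) at an iteration in which $i\ne b$ is chosen.

For (F1), gCEI has $D_i/r_b^2<D_i/r_i^2$, and mCEI has $r_b^2\ge r_i^2$. In both cases $r_b\ge r_i$, so $1/r_i\le\lambda_i\le2/r_i$.

For (F2), the procedure has not stopped, so some $j\ne b$ has $1-\Phi(z_j)>(1-P^*)/k$. This implies $z_j^2\le2\Lambda_*$. Call $D_l/r_l^2$ the index of system $l$ under gCEI, and $\sqrt{\lambda_l}f(-z_l)$ its index under mCEI. The index of $i$ is at least that of $j$. All counts lie in $[1,\bar T]$, and Mills-ratio bounds give
$$\phi(z)/(z^2+3)\le f(-z)\le\phi(z)\qquad(z\ge0).$$
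Taking logarithms of the index inequality yields $z_i^2\le C\Lambda_*$ for both procedures. Hence $\bar Y_b-\bar Y_i\le C\sqrt{\Lambda_*/r_i}$.

For (F3), suppose that $r_j\le r_i/A$ and $\bar Y_b-\bar Y_j\le(u+1)/\sqrt{r_j}$. Then $j\ne b$ by (F1). Also $1/r_j\le\lambda_j\le2/r_j$ and $z_j\le u+1$. Since $(u+1)^2/2\le3u^2/4+3/2$, we have $\phi(z_j)\ge1/(C\Lambda^3)$. The ratio of the index of $j$ to that of $i$ is therefore at least
$$\frac{A^{3/2}}{C\Lambda^3}\quad\text{for gCEI},\qquad\frac{A^{1/2}}{C\Lambda^3\log(4\Lambda)}\quad\text{for mCEI}.$$
Take $A$ to be a sufficiently large multiple of $\Lambda_*^2$ for gCEI and of $\Lambda_*^7$ for mCEI. The ratio then exceeds one, which contradicts the choice of $i$.

Proposition B.2 now gives the two width bounds. The bound on batch iterations follows from Theorem 1 and (1). □
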